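\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cL}{\mathcal L}
\renewcommand{\Re}{\operatorname{Re}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Well-posedness of bilinear systems]{A short proof of well-posedness for bilinear systems with admissible control operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider bilinear control systems in Banach spaces whose control operators are admissible for finite Lebesgue exponents. Dahmani, Gernandt, Hosfeld, Reis and Tasci showed that the mild solution is classical if the inputs lie in the matching first-order Sobolev spaces and are compatible with the initial state. We give a short, self-contained proof of this theorem: for a suitable weight, the variation-of-constants map is a contraction on the $C^1$-functions with the given initial value, on time intervals of any finite length. The same weighted estimate yields existence, uniqueness and continuous dependence of mild solutions. We also recover the passivity results of these authors in Hilbert spaces, for contraction semigroups with bounded control operators and for nonpositive self-adjoint generators with control operators mapping into $X_{-1/2}$.
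\end{abstract}

\maketitle

\section{Introduction}

In a bilinear control system, an input multiplies the state. This happens when an electric field acts on a quantum particle, or when the drift in a diffusion equation is controlled. In the second case the control term contains a spatial derivative and leaves the state space. A model that allows for this is
\begin{equation}\label{eq:sys}\tag{$\Sigma$}
\left\{\begin{aligned}
\dot x(t)&=Ax(t)+B_1F(u_1(t),x(t))+B_2u_2(t),\qquad t>0,\\
x(0)&=x_0.
\end{aligned}\right.
\end{equation}
Here $A$ generates a $C_0$-semigroup on a Banach space $X$, the map $F$ is bounded and bilinear, and $B_i$ is a possibly unbounded $L^{p_i}$-admissible control operator with $1\le p_i<\infty$.

For bounded control operators the theory is classical. Phillips \cite{Phillips} used successive approximations to obtain classical solutions under bounded, strongly continuously differentiable perturbations of a generator. Mild solutions of bilinear systems are treated in \cite{BMS}, and bounded time-varying perturbations of well-posed linear systems in \cite{ChenWeiss}. For admissible control operators, the linear theory can be found in \cite{TW,Weiss}, and global mild solutions of \eqref{eq:sys} are due to Hosfeld, Jacob and Schwenninger \cite{HJS}.

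Dahmani, Gernandt, Hosfeld, Reis and Tasci \cite[Thm.~1]{DGHRT} recently showed that the mild solution is classical if $u_i\in W^{1,p_i}_{\loc}$ and the right-hand side of \eqref{eq:sys} belongs to $X$ at $t=0$. Theirs is the only earlier proof in this generality that we know. It introduces an integro-differential system for $\dot x$ and solves it on an invariant ball over short intervals of uniform length. It then establishes a blow-up alternative and excludes blow-up by $L^p$-duality and Gronwall's inequality. Finally, it identifies the primitive of the resulting function with the mild solution from \cite{HJS}.

Our aim is to prove the same theorem by one global contraction. The compatibility condition involves a trajectory only through its initial value. Hence the variation-of-constants map of \eqref{eq:sys} leaves the whole affine space
\[
E=\{x\in C^1([0,\tau];X)\mid x(0)=x_0\}
\]
invariant. For a suitable weight it is a contraction on $E$, however large $\tau$ is, and its fixed point is the classical solution. The local theory, the continuation argument, the duality and Gronwall estimates, and the separate identification step all become unnecessary. The same weighted estimate gives existence and uniqueness of mild solutions, so no result of \cite{DGHRT} or \cite{HJS} is used. Avoiding the duality step also matters for correctness, since the explicit bound drawn from it in \cite{DGHRT} can fail for $p_1>1$.

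The tools are standard. Weighted norms in fixed point arguments go back to Bielecki \cite{Bielecki}, and differentiating successive approximations is an idea found in \cite{Phillips}. Lemma~\ref{lem:linear} is a known fact about linear systems, see \cite[Sec.~4.2]{TW} for the Hilbert space case, and we include its proof. Written in terms of $\dot x$, our map on $E$ is the one that is used locally in \cite{DGHRT}. What we add is the choice of space and weight that makes the remaining steps superfluous.

Section~\ref{sec:solutions} contains the proof, together with continuous dependence on the data. Section~\ref{sec:passivity} derives the two passivity theorems of \cite{DGHRT}. Section~\ref{sec:example} tests the a priori bounds on a scalar example, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
We write $\cL(X,Y)$ for the bounded linear operators from $X$ to $Y$ and $\|\cdot\|_\infty$ for the supremum norm. Integrals are Bochner integrals. A function $v\in W^{1,p}$ is identified with its continuous representative, so that $v(t)=v(0)+\int_0^t\dot v(s)\dd s$.

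If $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, then $X_{-1}$ denotes the completion of $X$ under $\|(\lambda-A)^{-1}\cdot\|_X$, where $\lambda$ is any point of the resolvent set. The extended semigroup on $X_{-1}$ is $(T_{-1}(t))_{t\ge0}$. Its generator $A_{-1}\in\cL(X,X_{-1})$ has domain $X$.

\section{Solutions and their dependence on the data}\label{sec:solutions}

Let $X,Z,U_1,U_2$ be Banach spaces and let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$. Let $F\colon U_1\times X\to Z$ be bilinear with
\[
\|F(u,x)\|_Z\le C\|u\|_{U_1}\|x\|_X,\qquad u\in U_1,\ x\in X.
\]

\begin{definition}
Let $U$ be a Banach space, $B\in\cL(U,X_{-1})$ and $1\le p<\infty$. Put
\[
(\Phi v)(t)\coloneqq\int_0^tT_{-1}(t-s)Bv(s)\dd s .
\]
The operator $B$ is \emph{$L^p$-admissible} if there is a $t>0$ with $(\Phi v)(t)\in X$ for every $v\in L^p([0,t];U)$.
\end{definition}

\begin{remark}\label{rem:adm}
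If $B$ is $L^p$-admissible, then for each $\tau>0$ there is a constant $K$ such that all $v\in L^p([0,\tau];U)$ satisfy
\begin{equation}\label{eq:adm}
\Phi v\in C([0,\tau];X)\qquad\text{and}\qquad\|(\Phi v)(t)\|_X\le K\|v\|_{L^p([0,t];U)},\quad 0\le t\le\tau .
\end{equation}
We recall the standard argument \cite{Weiss}. If $S_h$ is the right shift by $h$, filled up with zero, then $(\Phi v)(t)=(\Phi S_{\tau-t}v)(\tau)$ for $t\le\tau$. Together with $(\Phi v)(2t)=T_{-1}(t)(\Phi v)(t)+(\Phi[v(t+\cdot)])(t)$, this shows that the condition in the definition holds at every time. By the closed graph theorem, $v\mapsto(\Phi v)(\tau)$ is bounded into $X$. The first identity and the strong continuity of the shifts on $L^p$ now give \eqref{eq:adm}.
\end{remark}

For the rest of this section, $B_1\in\cL(Z,X_{-1})$ is $L^{p_1}$-admissible and $B_2\in\cL(U_2,X_{-1})$ is $L^{p_2}$-admissible, where $p_1,p_2\in[1,\infty)$. The corresponding maps $\Phi$ are denoted by $\Phi_1$ and $\Phi_2$. For $x_0\in X$ and $u_i\in L^{p_i}_{\loc}([0,\infty);U_i)$, $i=1,2$, the variation-of-constants map is
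\[
\Gamma x\coloneqq T(\cdot)x_0+\Phi_1F(u_1,x)+\Phi_2u_2 .
\]

\begin{definition}
A \emph{global mild solution} of \eqref{eq:sys} is a function $x\in C([0,\infty);X)$ with $x=\Gamma x$. A \emph{global classical solution} is a function $x\in C^1([0,\infty);X)$ with $x(0)=x_0$ that satisfies
\begin{equation}\label{eq:ode}
\dot x(t)=A_{-1}x(t)+B_1F(u_1(t),x(t))+B_2u_2(t)
\end{equation}
in $X_{-1}$ for almost every $t\ge0$.
\end{definition}

We fix an arbitrary $\tau>0$, abbreviate $p\coloneqq p_1$, and choose $K$ such that \eqref{eq:adm} holds for both $B_1$ and $B_2$. By \eqref{eq:adm}, $\Gamma$ maps $C([0,\tau];X)$ into itself. The following estimate supplies both contraction properties that we need.

\begin{lemma}\label{lem:weight}
For $0\le a\in L^p([0,\tau])$, define a nondecreasing weight and an equivalent norm on $C([0,\tau];X)$ by
\[
\rho(t)\coloneqq\exp\Big(\frac1p\int_0^t\big(2KCa(s)\big)^p\dd s\Big),\qquad
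\|z\|_\rho\coloneqq\max_{0\le t\le\tau}\frac{\|z(t)\|_X}{\rho(t)} .
\]
If $m\ge0$ and $v\in L^p([0,\tau];Z)$ satisfy $\|v\|_Z\le Cma\rho$ almost everywhere, then $\|\Phi_1v\|_\rho\le m/2$.
\end{lemma}

\begin{proof}
The derivative of $\rho^p$ is $(2KCa\rho)^p$, so \eqref{eq:adm} gives
\[
\|2(\Phi_1v)(t)\|_X^p\le m^p\int_0^t\big(2KCa(s)\rho(s)\big)^p\dd s=m^p\big(\rho(t)^p-1\big).\qedhere
\]
\end{proof}

As a first application we recover the existence result of \cite{HJS} in the present setting.

\begin{lemma}\label{lem:mild}
For all $x_0\in X$ and $u_i\in L^{p_i}_{\loc}([0,\infty);U_i)$, $i=1,2$, there is exactly one global mild solution of \eqref{eq:sys}. Its restriction to $[0,\tau]$ is the only fixed point of $\Gamma$ in $C([0,\tau];X)$.
\end{lemma}

\begin{proof}
Take $a=\|u_1(\cdot)\|_{U_1}$. Then $\|F(u_1,z)\|_Z\le C\|z\|_\rho\,a\rho$ for every $z\in C([0,\tau];X)$, and Lemma~\ref{lem:weight} yields
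\begin{equation}\label{eq:contraction}
\|\Gamma x-\Gamma\tilde x\|_\rho=\|\Phi_1F(u_1,x-\tilde x)\|_\rho\le\tfrac12\|x-\tilde x\|_\rho,\qquad x,\tilde x\in C([0,\tau];X).
\end{equation}
So $\Gamma$ has exactly one fixed point. By uniqueness, the fixed points for different $\tau$ extend one another.
\end{proof}

\subsection{Classical solutions}

We first differentiate the variation-of-constants formula of a linear system.

\begin{lemma}\label{lem:linear}
Let $x_0\in X$, $v_1\in W^{1,p_1}([0,\tau];Z)$ and $v_2\in W^{1,p_2}([0,\tau];U_2)$. Put $f\coloneqq B_1v_1+B_2v_2$ and assume that $w_0\coloneqq A_{-1}x_0+f(0)\in X$. Then $z\coloneqq T(\cdot)x_0+\Phi_1v_1+\Phi_2v_2$ belongs to $C^1([0,\tau];X)$, and
\begin{equation}\label{eq:derivative}
\dot z=T(\cdot)w_0+\Phi_1\dot v_1+\Phi_2\dot v_2=A_{-1}z+f\qquad\text{on }[0,\tau].
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be the middle expression in \eqref{eq:derivative}, that is, $w(r)=T(r)w_0+\int_0^rT_{-1}(s)\dot f(r-s)\dd s$. It is continuous in $X$ by \eqref{eq:adm}. Fubini's theorem in $X_{-1}$ gives
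\[
\int_0^tw(r)\dd r=\int_0^tT_{-1}(s)\Big(w_0+\int_s^t\dot f(r-s)\dd r\Big)\dd s
=\int_0^tT_{-1}(s)\big(A_{-1}x_0+f(t-s)\big)\dd s=z(t)-x_0 .
\]
Hence $z\in C^1([0,\tau];X)$ and $\dot z=w$. For $t<\tau$, take the right derivative in $X_{-1}$ at $h=0$ of
\[
z(t+h)=T_{-1}(h)z(t)+\int_0^hT_{-1}(h-s)f(t+s)\dd s .
\]
Since $z(t)\in D(A_{-1})$ and $f$ is continuous in $X_{-1}$, the result is $\dot z(t)=A_{-1}z(t)+f(t)$. This extends to $t=\tau$ by continuity.
\end{proof}

We can now prove the main theorem, which is \cite[Thm.~1]{DGHRT}.

\begin{theorem}\label{thm:main}
Let $A$ generate a $C_0$-semigroup on $X$, let $F$ be bounded and bilinear, and let $B_i$ be $L^{p_i}$-admissible with $p_i\in[1,\infty)$, $i=1,2$. Suppose that $x_0\in X$ and $u_i\in W^{1,p_i}_{\loc}([0,\infty);U_i)$, $i=1,2$, satisfy
\begin{equation}\label{eq:compat}
w_0\coloneqq A_{-1}x_0+B_1F(u_1(0),x_0)+B_2u_2(0)\in X .
\end{equation}
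Then the unique global mild solution $x$ of \eqref{eq:sys} is a global classical solution. More precisely, $x\in C^1([0,\infty);X)$ and \eqref{eq:ode} holds for every $t\ge0$.
\end{theorem}

\begin{proof}
Let $\rho$ be the weight of Lemma~\ref{lem:weight} for $a=\|u_1(\cdot)\|_{U_1}+\tau\|\dot u_1(\cdot)\|_{U_1}$, and put
\[
E\coloneqq\{x\in C^1([0,\tau];X)\mid x(0)=x_0\},\qquad d(x,\tilde x)\coloneqq\|\dot x-\dot{\tilde x}\|_\rho .
\]
This is a complete metric space, because $x\mapsto\dot x$ maps $E$ bijectively onto $C([0,\tau];X)$.

For $x\in E$, the product rule shows that $F(u_1,x)\in W^{1,p}([0,\tau];Z)$, with derivative $F(u_1,\dot x)+F(\dot u_1,x)$. Its initial value $F(u_1(0),x_0)$ does not depend on $x$. By \eqref{eq:compat}, Lemma~\ref{lem:linear} therefore applies to $v_1=F(u_1,x)$ and $v_2=u_2$, with the same $w_0$ for all $x\in E$. In particular, $\Gamma$ maps $E$ into $E$.

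Let $x,\tilde x\in E$, $z\coloneqq x-\tilde x$ and $m\coloneqq d(x,\tilde x)$. By \eqref{eq:derivative},
\[
\frac{\mathrm d}{\mathrm dt}(\Gamma x-\Gamma\tilde x)=\Phi_1v,\qquad v\coloneqq F(u_1,\dot z)+F(\dot u_1,z).
\]
We have $\|\dot z\|_X\le m\rho$. Since $z(0)=0$ and $\rho$ is nondecreasing, also $\|z\|_X\le\tau m\rho$. Thus $\|v\|_Z\le Cma\rho$, and Lemma~\ref{lem:weight} gives $d(\Gamma x,\Gamma\tilde x)\le\frac12d(x,\tilde x)$.

Consequently $\Gamma$ has a fixed point $x\in E$, which is the mild solution on $[0,\tau]$ by Lemma~\ref{lem:mild}. Applied to $x=\Gamma x$, formula \eqref{eq:derivative} gives \eqref{eq:ode} on $[0,\tau]$. As $\tau$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Dependence on the data}

The contraction \eqref{eq:contraction} also yields the continuous dependence asserted in \cite[Prop.~1]{DGHRT}. All function norms below are taken over $[0,\tau]$.

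\begin{proposition}\label{prop:dependence}
Let $x$ and $\tilde x$ be the mild solutions for data $(x_0,u_1,u_2)$ and $(\tilde x_0,\tilde u_1,\tilde u_2)$ in $X\times L^{p}([0,\tau];U_1)\times L^{p_2}([0,\tau];U_2)$. With $M\coloneqq\sup_{0\le t\le\tau}\|T(t)\|$ and $N\coloneqq2\exp\big(\frac1p(2KC\|u_1\|_{L^p})^p\big)$, we have
\begin{align}
\|x-\tilde x\|_\infty&\le N\big(M\|x_0-\tilde x_0\|_X+KC\|u_1-\tilde u_1\|_{L^p}\|\tilde x\|_\infty+K\|u_2-\tilde u_2\|_{L^{p_2}}\big),\label{eq:lipschitz}\\
\|x\|_\infty&\le N\big(M\|x_0\|_X+K\|u_2\|_{L^{p_2}}\big).\label{eq:apriori}
\end{align}
In particular, the map from the data to $x\in C([0,\tau];X)$ is Lipschitz continuous on bounded sets.
\end{proposition}

\begin{proof}
Let $\Gamma$ and $\rho$ belong to the first set of data, as in \eqref{eq:contraction}. Then $x-\tilde x=\Gamma x-\Gamma\tilde x+g$, where
\[
g\coloneqq T(\cdot)(x_0-\tilde x_0)+\Phi_1F(u_1-\tilde u_1,\tilde x)+\Phi_2(u_2-\tilde u_2).
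\]
Hence $\|x-\tilde x\|_\rho\le2\|g\|_\rho$. Since $1\le\rho\le N/2$, we obtain $\|x-\tilde x\|_\infty\le N\|g\|_\infty$, and \eqref{eq:lipschitz} follows from \eqref{eq:adm}. Choosing zero data for $\tilde x$ gives \eqref{eq:apriori}. Applying \eqref{eq:apriori} to the factor $\|\tilde x\|_\infty$ in \eqref{eq:lipschitz} proves the last claim.
\end{proof}

\section{Passivity for the co-located output}\label{sec:passivity}

For completeness we derive \cite[Thms.~2 and~3]{DGHRT} as well. We use the classical energy method \cite{LM} and regard the control terms as a given inhomogeneity, as is done in \cite{DGHRT} for the second of these theorems.

Let $X,Z,U_1,U_2$ be Hilbert spaces, let $F$ be bounded and bilinear, and write $F_x\coloneqq F(\cdot,x)\in\cL(U_1,Z)$. The input is $u=(u_1,u_2)$ and the co-located output is $y=(F_x^*B_1^*x,B_2^*x)$. In both settings below, the definition of the adjoints gives
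\begin{equation}\label{eq:power}
\langle B_1F(u_1,x)+B_2u_2,x\rangle=\langle u,y\rangle_{U_1\times U_2}.
\end{equation}
The system is \emph{passive} with storage function $\frac12\|\cdot\|_X^2$ if its mild solutions satisfy
\begin{equation}\label{eq:passive}
\tfrac12\|x(t_1)\|_X^2-\tfrac12\|x(t_0)\|_X^2\le\Re\int_{t_0}^{t_1}\langle u,y\rangle_{U_1\times U_2}\dd s,\qquad0\le t_0\le t_1 .
\end{equation}

Consider the bounded linear map
\[
\Lambda\colon X\times L^1([0,\tau];X_{-1})\to C([0,\tau];X_{-1}),\qquad
\Lambda(z_0,f)(t)\coloneqq T(t)z_0+\int_0^tT_{-1}(t-s)f(s)\dd s .
\]
We call $(z_0,f)$ \emph{smooth} if $z_0\in D(A)$ and $f\in C^1([0,\tau];X)$. For such data, Lemma~\ref{lem:linear} with the control operators $I$ and $0$ shows that $z=\Lambda(z_0,f)$ lies in $C^1([0,\tau];X)$ and that $A_{-1}z=\dot z-f$ is continuous in $X$. Hence $z\in C([0,\tau];D(A))$ and
\begin{equation}\label{eq:energy}
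\tfrac12\|z(t_1)\|_X^2-\tfrac12\|z(t_0)\|_X^2=\Re\int_{t_0}^{t_1}\langle A_{-1}z+f,z\rangle\dd s,\qquad 0\le t_0\le t_1\le\tau .
\end{equation}

\begin{theorem}\label{thm:bounded}
Let $A$ generate a contraction semigroup, and let $B_1\in\cL(Z,X)$ and $B_2\in\cL(U_2,X)$.
\begin{enumerate}[(i)]
\item For $x_0\in X$ and $u_i\in L^1_{\loc}([0,\infty);U_i)$, $i=1,2$, the mild solution satisfies \eqref{eq:passive}.
\item For $x_0\in D(A)$ and $u_i\in W^{1,1}_{\loc}([0,\infty);U_i)$, $i=1,2$, it is classical, and
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|x(t)\|_X^2\le\Re\langle u(t),y(t)\rangle_{U_1\times U_2},\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Bounded control operators are $L^1$-admissible, so Section~\ref{sec:solutions} applies with $p_1=p_2=1$. As $A$ is dissipative, omitting $A_{-1}z$ turns \eqref{eq:energy} into an upper bound for its left-hand side. This bound extends by density to all $(z_0,f)\in X\times L^1([0,\tau];X)$, since $\Lambda$ is bounded from this space into $C([0,\tau];X)$. For $z_0=x_0$ and $f=B_1F(u_1,x)+B_2u_2$ we have $z=x$, and \eqref{eq:power} gives (i). In case (ii), Theorem~\ref{thm:main} applies, and $u$ and $y$ are continuous. Divide \eqref{eq:passive} by $t_1-t_0$ and let $t_1\downarrow t_0$.
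\end{proof}

Now let $A$ be self-adjoint and nonpositive. Put $X_{1/2}\coloneqq D((I-A)^{1/2})$, with norm $\|(I-A)^{1/2}\cdot\|_X$, and let $X_{-1/2}\hookrightarrow X_{-1}$ be its dual with pivot space $X$. We write $\langle\cdot,\cdot\rangle$ also for the pairing between these spaces. Then $A_{-1}\in\cL(X_{1/2},X_{-1/2})$ and
\begin{equation}\label{eq:form}
\langle A_{-1}z,z\rangle=\|z\|_X^2-\|z\|_{X_{1/2}}^2\le0,\qquad z\in X_{1/2}.
\end{equation}
The adjoint of a bounded operator into $X_{-1/2}$ is understood as a bounded operator defined on $X_{1/2}$.

\begin{theorem}\label{thm:unbounded}
Let $A$ be self-adjoint and nonpositive, $B_1\in\cL(Z,X_{-1/2})$ and $B_2\in\cL(U_2,X_{-1/2})$. Then $B_1$ and $B_2$ are $L^2$-admissible. For $x_0\in X$, $u_i\in L^2_{\loc}([0,\infty);U_i)$, $i=1,2$, and every $\tau>0$, the mild solution $x$ belongs to
\[
W\coloneqq C([0,\tau];X)\cap L^2([0,\tau];X_{1/2})\cap W^{1,2}([0,\tau];X_{-1/2}),
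\]
and $y\in L^2([0,\tau];U_1\times U_2)$. Moreover, \eqref{eq:energy} holds with $z=x$ and $f=B_1F(u_1,x)+B_2u_2$, and \eqref{eq:passive} is satisfied.
\end{theorem}

\begin{proof}
For smooth data, \eqref{eq:form} and Young's inequality give
\[
\frac{\mathrm d}{\mathrm dt}\|z\|_X^2+\|z\|_{X_{1/2}}^2\le2\|z\|_X^2+\|f\|_{X_{-1/2}}^2 .
\]
Multiplying by $e^{-2t}$ and integrating, we find for $t\le\tau$ that
\[
\|z(t)\|_X^2+\int_0^t\|z\|_{X_{1/2}}^2\dd s\le e^{2\tau}\Big(\|z_0\|_X^2+\int_0^\tau\|f\|_{X_{-1/2}}^2\dd s\Big).
\]
Together with $\dot z=A_{-1}z+f$, this bounds $z$ in $W$. Smooth data are dense in $X\times L^2([0,\tau];X_{-1/2})$, and $\Lambda$ is continuous into $C([0,\tau];X_{-1})$. So $\Lambda$ maps this product space boundedly into $W$, and \eqref{eq:energy} extends to it by continuity.

The choice $z_0=0$, $f=B_iv$ shows that $B_i$ is $L^2$-admissible, so Lemma~\ref{lem:mild} provides $x$. The choice $z_0=x_0$, $f=B_1F(u_1,x)+B_2u_2\in L^2([0,\tau];X_{-1/2})$ gives $x\in W$ and \eqref{eq:energy}. The output is square integrable because
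\[
\|y\|_{U_1\times U_2}\le\big(C\|B_1\|\|x\|_\infty+\|B_2\|\big)\|x\|_{X_{1/2}} .
\]
Finally, \eqref{eq:passive} follows from \eqref{eq:power}, \eqref{eq:energy} and \eqref{eq:form}.
\end{proof}

\section{A scalar example}\label{sec:example}

The exponent in the constant $N$ of \eqref{eq:apriori} contains $\|u_1\|_{L^p}^p$. This power cannot be lowered if the constants are to depend only on $M$, $K$, $C$ and $p$. Take $X=Z=U_1=\mathbb C$, $A=-1$, $B_1=1$, $B_2=0$ and $F(u,x)=ux$. Then $M=C=1$, and by H\"older's inequality \eqref{eq:adm} holds with $K=1$ for all $\tau$ and $p$. For $x_0=1$ and $u_1\equiv2$, the solution is $x(t)=e^t$. Since $\|u_1\|_{L^p([0,\tau])}=2\tau^{1/p}$, we get
\[
x(\tau)=\exp\big(2^{-p}\|u_1\|_{L^p([0,\tau])}^p\big).
\]

The bound stated in \cite[Lem.~3]{DGHRT} has only the first power of $\|u_1\|_{L^p}$ in the exponent. Here it would give $e^\tau\le\exp(2\tau^{1/p})$, which is false for $p>1$ and large $\tau$. As $\dot x=x$, the example also contradicts the bound for the derivative in Step~2 of the proof of \cite[Thm.~1]{DGHRT}. The reason is that the dual function chosen there to compute an $L^p([0,t])$-norm depends on $t$, whereas Gronwall's inequality needs one kernel for all $t$. The qualitative conclusions drawn from these bounds remain true, by Theorem~\ref{thm:main} and Proposition~\ref{prop:dependence}.

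\section{Conclusion}\label{sec:conclusion}

For $L^{p_i}$-admissible control operators with $p_i<\infty$, one weighted estimate makes the variation-of-constants map of \eqref{eq:sys} a contraction on every bounded time interval. On continuous functions, this gives mild solutions and their dependence on the data. For compatible data with $W^{1,p_i}$-inputs, the same map contracts the $C^1$-functions starting at $x_0$, and this gives classical solutions.

\end{document}
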